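\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\hS}{\hat{S}}
\newcommand{\printed}{\textup{(ii$^\circ$)}}

\title{A one-pass validity proof for submodular interdiction cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interdiction games with a monotone submodular objective can be solved by
branch-and-cut, using the basic, improved, lifted and alternative cuts of
Tan{\i}nm{\i}\c{s} and Sinnl. We give a short, self-contained proof of their
validity. It makes one backward pass over a follower solution and tracks one
quantity, the gain from restoring the items removed so far.

The hypothesis of the lifting theorem, as printed in the original preprint, is
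too weak: the cut can remove the unique optimum. We correct it by changing one
set, and leave the cut itself unchanged. The corrected theorem contains the
printed one for every ordering of the items for which the latter is true, and it
covers the lifted cuts used in the original applications.
\end{abstract}

\section{Introduction and Problem Definition}

In an \emph{interdiction game}, a \emph{leader} blocks some resources, and a
\emph{follower} then makes the best use of those that remain. The leader wants the
follower's result to be as poor as possible; see \citet{smith2020} for a survey.
Many exact methods bound this result from below by linear inequalities in the
leader's variables, called \emph{interdiction cuts}. This note concerns the cuts
that \citet{ts2021} introduced for submodular objectives. We refer to their paper
as TS. All statements and numbers quoted from TS are those of the arXiv preprint,
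which we have not compared with the journal version.

\subsection{Problem Definition}

Let $N$ be a finite set of items and let $z:2^N\to\mathbb{R}$ be submodular and
non-decreasing. Each item $i$ has a cost vector $c_i\in\mathbb{R}^L_{\ge0}$, and
$Q\in\mathbb{R}^L_{\ge0}$ is a vector of capacities. The \emph{follower solutions}
form the family $\mathcal{S}=\{S\subseteq N:\sum_{i\in S}c_i\le Q\}$. The leader
picks $x$ from a set $X\subseteq\{0,1\}^N$ and thereby blocks the items in
$N_x=\{i:x_i=1\}$. The game is
\begin{equation}\label{eq:game}
\min_{x\in X}\Phi(x),\qquad
\Phi(x)=\max\{z(S):S\in\mathcal{S},\ S\cap N_x=\emptyset\}.
\end{equation}

\subsection{Contribution and Outline}

The main theoretical result of TS is the validity of four families of
\emph{submodular interdiction cuts} (SICs), stated in their Theorems~1--4. The
difficult one is Theorem~3, on lifted cuts, which contains the first two. We prove
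it directly from the definition of submodularity, without an auxiliary result. One
further step gives their Theorem~4.

Theorem~3 of TS is false as printed, so its exchange condition has to be changed.
Our condition agrees with the one that TS check in their own worked example. We
also determine exactly for which orderings the printed statement is true, and
show that for those it follows from ours. Theorems~1, 2 and~4 of TS, and the lifted
form of their basic cut, are obtained under the original hypotheses.

Section~\ref{sec:cuts} states the cuts and Section~\ref{sec:proof} proves them.
Section~\ref{sec:printed} examines the printed condition and is not needed for the
proof. Section~\ref{sec:conclusion} concludes.

\subsection{Previous and Related Work}

For linear objectives, interdiction cuts appear in \citet{israeli2002} and
\citet{caprara2016}. \citet{fischetti2019} develop them for general monotone
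follower problems, and modify and lift them by exchanging pairs of items. TS carry
these constructions over to submodular objectives. \citet{park2024} extend the
basic and improved SICs to $k$-submodular and stochastic games. \citet{zhou2026}
obtain cuts in a different way, from submodularity or supermodularity of the value
function itself. We know of no proof of the lifted SIC other than that of TS, and
of no earlier correction.

The four cuts and the follower responses that certify them are due to TS. The
inequality behind the improved cut is the classical feasibility of the greedy vector of
\citet{edmonds1970}. The quantity we track is the marginal gain of a set, familiar
from the analysis of greedy algorithms \citep{nemhauser1978}. Our contribution to
the proof is the observation that, in a backward pass, this quantity accounts for
each deletion and each exchange separately.

\section{Submodular Interdiction Cuts}\label{sec:cuts}

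\subsection{Preliminaries}

We write $S+i$ for $S\cup\{i\}$ and $S-i$ for $S\setminus\{i\}$. The \emph{gain}
from adding $i$ to $S$ is $\rho_i(S)=z(S+i)-z(S)$. The assumptions on $z$ say
precisely that
\begin{equation}\label{eq:sub}
0\le\rho_i(R)\le\rho_i(S)\qquad\text{for all } S\subseteq R\subseteq N-i .
\end{equation}
We do not assume $z(\emptyset)=0$.

Throughout, $\hS\in\mathcal{S}$ is a follower solution with a fixed ordering, and
$P_i$ is the set of items of $\hS$ that precede $i\in\hS$. We also fix $K\ge0$
disjoint \emph{exchange pairs} $(a_k,b_k)$, where
$A=\{a_1,\dots,a_K\}\subseteq\hS$ and $B=\{b_1,\dots,b_K\}\subseteq N\setminus\hS$.
The numbering of the pairs need not agree with the ordering of $\hS$. With
$B_{<k}=\{b_1,\dots,b_{k-1}\}$, the coefficients of the cuts are
\begin{align*}
d_i&=\rho_i(P_i), & \alpha_k&=\rho_{a_k}(\hS-a_k+b_k),\\
\beta_k&=\rho_{b_k}(\hS\cup B_{<k}), &
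\gamma_k&=\rho_{b_k}\big((\hS\cup B_{<k})-a_k\big).
\end{align*}
All of them are non-negative.

\subsection{Single Level Reformulation and the Four Cuts}

Problem \eqref{eq:game} amounts to minimizing $w$ subject to $x\in X$ and
$w\ge\Phi(x)$. A cut is \emph{valid} if all such points $(x,w)$ satisfy it. The
\emph{basic}, \emph{improved}, \emph{lifted} and \emph{alternative} SICs are, in
this order,
\begin{align}
w&\ge z(\hS)-\sum_{i\in\hS}\rho_i(\emptyset)x_i,\label{eq:basic}\\
w&\ge z(\hS)-\sum_{i\in\hS}d_ix_i,\label{eq:improved}\\
w&\ge z(\hS)-\sum_{i\in\hS}d_ix_i
      +\sum_{k=1}^K(\beta_k-\alpha_k)(1-x_{b_k}),\label{eq:lifted}\\
w&\ge z(\hS)-\sum_{i\in\hS}d_ix_i
      +\sum_{k=1}^K\gamma_k(x_{a_k}-x_{b_k}).\label{eq:alternative}
\end{align}

\section{Validity of the Lifted Cut and Its Variants}\label{sec:proof}

Lifting requires that $b_k$ be no more expensive than $a_k$, and that exchanging
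$a_k$ for $b_k$ make no missing item of $\hS$ more valuable.

\begin{theorem}\label{thm:main}
Suppose that, for each $k\in\{1,\dots,K\}$,
\begin{enumerate}
\item[\textup{(i)}] $c_{b_k}\le c_{a_k}$, and
\item[\textup{(ii)}] $\rho_i(S-a_k+b_k)\le\rho_i(S)$ whenever
$P_{a_k}+a_k\subseteq S\subseteq(\hS\cup B)-b_k$ and $i\in\hS\setminus S$.
\end{enumerate}
Then the lifted cut \eqref{eq:lifted} is valid.
\end{theorem}

\begin{proof}
Fix $x\in X$, and let
\[
g(S)=z(S\cup\hS)-z(S)
\]
be the gain from restoring the missing items of $\hS$. Start with $S=\hS$, where
$g=0$, and visit the items $i$ of $\hS$ from last to first. Only the visited item
can leave $S$, so $P_i+i\subseteq S$ when $i$ is reached.
\begin{itemize}
\item If $i=a_k$ and $x_{b_k}=0$, pass from $S$ to $S'=S-a_k+b_k$. To bound $g(S')$,
add the items of $\hS\setminus S$ one at a time to both $S$ and $S'$. The first set
gains $g(S)$ in total, and by (ii) the second gains no more at any step. The second
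set now contains $\hS-a_k+b_k$, so adding $a_k$, which completes it to $S'\cup\hS$,
gains at most $\alpha_k$. Hence $g(S')\le g(S)+\alpha_k$.
\item Otherwise, keep $i$ if $x_i=0$ and delete it if $x_i=1$. A deletion leaves
$S\cup\hS$ unchanged, so it raises $g$ by $\rho_i(S-i)\le\rho_i(P_i)=d_i$.
\end{itemize}
The final set $S$ avoids $N_x$, and it lies in $\mathcal{S}$ because, by (i), no
step raises the cost. Summing the increases of $g$ and using $d_i\ge0$ gives
\begin{equation}\label{eq:loss}
g(S)\le\sum_{i\in\hS}d_ix_i+\sum_{k=1}^K\alpha_k(1-x_{b_k}).
\end{equation}
The set $S\cup\hS$ consists of $\hS$ and the items $b_k$ with $x_{b_k}=0$. Adding
these to $\hS$ in order of increasing $k$, we get from \eqref{eq:sub} that
\begin{equation}\label{eq:gain}
z(S\cup\hS)\ge z(\hS)+\sum_{k=1}^K\beta_k(1-x_{b_k}).
\end{equation}
Subtracting \eqref{eq:loss} from \eqref{eq:gain} shows that $z(S)$, and therefore
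$\Phi(x)$, is at least the right-hand side of \eqref{eq:lifted}.
\end{proof}

\begin{remark}
For $K=0$ the hypotheses are empty and \eqref{eq:lifted} is the improved cut
\eqref{eq:improved}. It dominates the basic cut \eqref{eq:basic}, since
$d_i\le\rho_i(\emptyset)$. This proves Theorems~1 and~2 of TS. If $\hS$ is an
optimal response to $x$, both cuts read $w\ge\Phi(x)$ at $x$. Thus either family,
taken over all $\hS\in\mathcal{S}$, reformulates \eqref{eq:game} exactly.
\end{remark}

\begin{remark}
TS first prove the improved cut. For the lifted cut they make all exchanges and
expand the value of the resulting set into two sums. They bound each term of the
second sum by a chain of inequalities that undoes the earlier exchanges. They then
transfer the ordering to the new set, apply the improved cut to it, and undo the
exchanges again to compare the new coefficients with the old ones. The proof above
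needs no previous cut, no second ordering and neither of these comparisons. Going
backwards keeps $P_i$ intact until $i$ is treated, and the effect of all previous
exchanges is already contained in $g(S)$.
\end{remark}

\begin{example}\label{ex:applications}
The two applications in TS, weighted maximal covering and bipartite inference,
both have an objective of the form
\[
z(S)=\sum_{j\in J}q_j\Big(1-\prod_{h\in S}(1-p_{hj})\Big),
\qquad q_j\ge0,\quad 0\le p_{hj}\le1 .
\]
In the first, $p_{hj}\in\{0,1\}$ records whether location $h$ covers customer $j$.
In the second, $p_{hj}$ is the activating probability of item $h$ if $h$ is adjacent
to target $j$, and zero otherwise. In both, TS select pairs with
$p_{a_kj}\le p_{b_kj}$ for all $j$ (see their Remark~2 and Section~4.4). For
$i\notin S$ we have
\[
\rho_i(S)=\sum_{j\in J}q_jp_{ij}\prod_{h\in S}(1-p_{hj}),
\]
and exchanging $a_k$ for $b_k$ increases none of these products. So (ii) holds for
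every ordering, and the correction does not affect the cuts used in these
applications.
\end{example}

The alternative cut arises from refilling the places of deleted items, which is
also how TS prove it. Doing this after the backward pass allows both kinds of
pairs in one inequality.

\begin{theorem}\label{thm:alternative}
Let $0\le m\le K$. If \textup{(i)} holds for all $k$ and \textup{(ii)} holds for
$k\le m$, then
\[
w\ge z(\hS)-\sum_{i\in\hS}d_ix_i+\sum_{k\le m}(\beta_k-\alpha_k)(1-x_{b_k})
+\sum_{k>m}\gamma_k(x_{a_k}-x_{b_k})
\]
is valid. In particular, taking $m=0$, the alternative cut \eqref{eq:alternative}
is valid under \textup{(i)} alone.
\end{theorem}

\begin{proof}
The backward pass with the first $m$ pairs gives a follower solution
$S\subseteq(\hS\cup\{b_1,\dots,b_m\})\setminus N_x$ whose value is at least the
right-hand side without its last sum. For $k=m+1,\dots,K$ in turn, add $b_k$ if
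$x_{a_k}=1$ and $x_{b_k}=0$. Such an $a_k$ was deleted without replacement, so (i)
keeps the set feasible. The item $b_k$ joins a subset of $(\hS\cup B_{<k})-a_k$ and
hence gains at least $\gamma_k$. For every other $k>m$, the term
$\gamma_k(x_{a_k}-x_{b_k})$ is non-positive.
\end{proof}

\section{The Printed Exchange Condition}\label{sec:printed}

Theorem~3 of TS has $\hS\setminus A$ where Theorem~\ref{thm:main} has $P_{a_k}$.
That is, it assumes (i) and, for each $k$,
\begin{enumerate}
\item[\printed] $\rho_i(S-a_k+b_k)\le\rho_i(S)$ whenever
$(\hS\setminus A)+a_k\subseteq S\subseteq(\hS\cup B)-b_k$ and $i\in\hS\setminus S$.
\end{enumerate}
The next theorem determines for which orderings this is enough.

\begin{theorem}\label{thm:printed}
Fix $N$, the ordered set $\hS$ and the exchange pairs. The following are
equivalent.
\begin{enumerate}
\item[\textup{(a)}] Every item of $\hS\setminus A$ precedes every item of $A$.
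\item[\textup{(b)}] The cut \eqref{eq:lifted} is valid in every game on $N$ in which
$\hS\in\mathcal{S}$ and conditions \textup{(i)} and \printed{} hold.
\end{enumerate}
Moreover, \textup{(i)} and \printed{} always imply the validity of the lifted basic
cut, which is \eqref{eq:lifted} with $\rho_i(\emptyset)$ in place of $d_i$.
\end{theorem}

\begin{proof}
Under (a) we have $\hS\setminus A\subseteq P_{a_k}$ for all $k$. So \printed{}
implies (ii), and Theorem~\ref{thm:main} gives (b). Neither \printed{} nor the lifted
basic cut depends on the ordering. The last claim therefore follows by choosing an
ordering as in (a) and using $d_i\le\rho_i(\emptyset)$.

If (a) fails, some $a_k$ precedes some $u\in\hS\setminus A$. Take the coverage
function
\[
z(S)=\min\{1,|S\cap\{a_k,u\}|\}+|S\cap\{b_k\}|
\]
and one knapsack constraint of capacity $1$, in which $a_k$ and $b_k$ cost $1$ and
all other items cost $0$. Let the leader block at most one item. Then
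$\hS\in\mathcal{S}$ and (i) holds. No item of $\hS$ gains anything when added to a
set containing $u$. Hence both sides of \printed{} vanish, and so do
$\alpha_1,\dots,\alpha_K$. Also $z(\hS)=1$, $d_u=0$, $\beta_k=1$, and $\beta_h=0$ for
$h\ne k$. For $N_x=\{u\}$ the cut thus reads $w\ge2$. But $\Phi(x)=1$, since the
follower cannot afford both $a_k$ and $b_k$.
\end{proof}

\begin{remark}
The gap in the proof in TS comes just after their equation~(24). There the exchange
inequality is applied to initial segments of the ordering, which need not contain
$\hS\setminus A$. Their Example~1 suggests that such sets were meant to be included.
It has $\hS=\{1,2\}$, in this order, and the single pair $(1,3)$. Condition
\printed{} is empty there, yet TS verify $\rho_2(\{3\})\le\rho_2(\{1\})$. This is
exactly what (ii) requires.
\end{remark}

\begin{example}
The failure can change the optimal value, even with cardinality constraints.
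Consider four customers of unit profit and seven locations. Locations $a_1$, $a_2$
and $u$ cover $\{1\}$, $\{2\}$ and $\{1,2\}$, respectively. Each of $b_1,b_1'$
covers $\{3\}$, and each of $b_2,b_2'$ covers $\{4\}$. The follower opens at most
three locations and the leader blocks at most one. Blocking $u$ gives $\Phi(x)=3$,
and every other choice gives $\Phi(x)=4$.

Order $\hS$ as $(a_1,a_2,u)$ and take the pairs $(a_1,b_1)$ and $(a_2,b_2)$.
Conditions (i) and \printed{} hold, the latter because $u$ makes $a_1$ and $a_2$
useless. The cut \eqref{eq:lifted} is
\[
w\ge 2-x_{a_1}-x_{a_2}+(1-x_{b_1})+(1-x_{b_2}).
\]
It demands $w\ge4$ when $u$ is blocked, and so removes the unique optimum.
\end{example}

\section{Conclusion}\label{sec:conclusion}

One backward pass proves the basic, improved and lifted SICs, the last under a
corrected exchange condition, and a refilling step proves the alternative SIC. The
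knapsack constraints serve only to keep the deletions and exchanges feasible, so
the proof applies to any family of follower solutions closed under these
operations. A natural next question is whether the same pass yields lifted cuts for
the $k$-submodular games of \citet{park2024}.

\end{document}
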